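\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\pf}[1]{\langle\,#1\,\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lit}{\mathcal{L}}
\newcommand{\UA}{\mathcal{UA}}
\newcommand{\UP}{\mathit{UP}}
\newcommand{\UR}{\mathit{UR}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\naf}{\mathit{not}\,}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\at}[1]{\mathit{#1}}

\begin{document}
\title{A short proof that update programs\\ compute extended abduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
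\maketitle

\begin{abstract}\noindent
This paper gives a short proof of the theorem of Sakama and Inoue that
\emph{extended abduction} in extended disjunctive programs is computed by
\emph{update programs}. As in the original, abducibles are assumed to be
facts that occur in the head of no other rule. We first show that, within a
candidate answer set, the update rules may be exchanged for a set of facts.
This gives one identity describing all consistent answer sets of an update
program. The characterizations of credulous and skeptical explanations and
anti-explanations, and of the minimal ones, are then read off together. The
theorems on \emph{view updates} and \emph{theory updates} follow once the
other abducibles are given names. The proof uses only the definition of answer
sets, and programs may be infinite.
\end{abstract}

\section{Introduction}\label{sec:1}

\subsection{Extended abduction}

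When a knowledge base disagrees with an observation, one looks for hypotheses
whose addition or withdrawal would remove the disagreement. For example,
consider a lamp described by the program
\begin{eqnarray*}
P: && \at{light}\,;\at{blown}\leftarrow \at{on},\,\at{old},\\
   && \at{light}\leftarrow \at{on},\,\naf\at{old},\\
   && \at{old}\leftarrow,
\end{eqnarray*}
where the hypotheses are $\at{on}$ (the switch is on) and $\at{old}$ (the bulb
is old). Adding $\at{on}$ makes $\at{light}$ true in some answer set, and is a
\emph{credulous explanation} of $\at{light}$. Adding $\at{on}$ and withdrawing
$\at{old}$ makes it true in every answer set, and is a \emph{skeptical
explanation}. An \emph{anti-explanation} makes an observation fail instead of
hold. This form of reasoning is the \emph{extended abduction} of \citet{IS95}.

\subsection{Update programs}

\citet{SI03} compile all admissible additions and withdrawals into a single
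\emph{update program}. It chooses a truth value for every hypothesis $a$, and
reports a departure from the current knowledge base by an atom $+a$ or $-a$.
Their main result (Theorems~3.3, 3.4 and~3.6 of their paper) says that the
(anti-)explanations are exactly the reports found in the consistent answer sets
of this program under a suitable goal, subject to a further test in the
skeptical case. Moreover, minimal (anti-)explanations correspond to minimal
reports. Their methods for computing knowledge base updates rest on this
result.

The original proof is built in layers. It treats credulous explanations by
constructing an answer set in each direction, extends the result to skeptical
explanations, and then reduces anti-explanations to explanations in a second
abductive program. Minimality is argued in each of the first two layers.

\subsection{The purpose of this paper}

Our purpose is to prove the whole result in one step, under its original
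assumption that the hypotheses are facts occurring in the head of no other
rule. We leave the observation aside at first and establish
\begin{equation}\label{eq:intro}
\AS(\UP)=\bigcup_{\delta}\AS(P_\delta\cup N_\delta).
\end{equation}
Here $\AS$ denotes the set of consistent answer sets, $\UP$ is the update
program, $P_\delta$ is the knowledge base after an admissible change $\delta$,
and $N_\delta$ is a set of facts on new atoms that records $\delta$. The facts
$N_\delta$ put both sides in the same language. Thus no answer set has to be
converted into another, and we only check that a given set passes the same
test on both sides. The four kinds of (anti-)explanations are then four ways of
asking whether an observation belongs to the members of $\AS(P_\delta)$.
Minimality carries over because a change and its record are ordered in the same
way.

The theorem is due to Sakama and Inoue, and the encoding of hypotheses behind
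\eqref{eq:intro} goes back to \citet{SaI91} and \citet{Ino94}. Our contribution
is the shorter proof. It invokes no lemma of these papers and no splitting or
module theorem.

Section~\ref{sec:2} fixes the definitions and proves four standard facts on
answer sets. Section~\ref{sec:3} proves the main theorem. Section~\ref{sec:4}
applies it to view updates and theory updates. Section~\ref{sec:5} compares the
proof with earlier work, and Section~\ref{sec:6} gives a summary.

\section{Preliminaries}\label{sec:2}

\subsection{Extended disjunctive programs}

A \emph{program} is a possibly infinite set of ground rules
\[
L_1;\cdots;L_l\leftarrow L_{l+1},\ldots,L_m,\,\naf L_{m+1},\ldots,\naf L_n
\qquad(0\le l\le m\le n),
\]
where each $L_i$ is a \emph{literal}, that is, an atom $p$ or its negation
$\neg p$. Rules with variables stand for their ground instances. A rule with
$l=0$ is a \emph{constraint}. The \emph{fact} $L\leftarrow$ is also written
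$L$, so a set of literals is itself a program.

Let $S$ be a subset of the set $\Lit$ of all ground literals of the language.
The body of the above rule is \emph{true in} $S$ if $S$ contains all of
$L_{l+1},\ldots,L_m$ and none of $L_{m+1},\ldots,L_n$. The set $S$
\emph{satisfies} a program $\Pi$ if it meets the head $\{L_1,\ldots,L_l\}$ of
each rule whose body is true in $S$. The \emph{reduct} $\Pi^S$ keeps the rules
with $L_{m+1},\ldots,L_n\notin S$ and erases their $\at{not}$-parts. We call
$S$ \emph{consistent} if it contains no pair $p,\neg p$. Following
\citet{GL91}, $S$ is an \emph{answer set} of $\Pi$ if it is minimal among the
sets that satisfy $\Pi^S$ and are either consistent or equal to $\Lit$.

We write $\AS(\Pi)$ for the set of consistent answer sets of $\Pi$, and call
$\Pi$ \emph{consistent} if $\AS(\Pi)\ne\emptyset$. Subsets of a consistent set
are consistent. Hence, for consistent $S$,
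\begin{equation}\label{eq:test}
S\in\AS(\Pi)\quad\text{iff}\quad
S\text{ is the one and only subset of $S$ that satisfies }\Pi^S.
\end{equation}
The following consequences are standard. We include their proofs so that the
paper is self-contained.

\begin{prop}[basic facts]\label{basic}
Let $\Pi$ be a program.
\begin{enumerate}
\item[\rm(i)] Each literal of a set $S\in\AS(\Pi)$ occurs in the head of a rule
of $\Pi$ whose body is true in $S$.
\item[\rm(ii)] For a constraint $C$, $\AS(\Pi\cup\{C\})$ consists of the
members of $\AS(\Pi)$ in which the body of $C$ is not true.
\item[\rm(iii)] If $N$ is a set of atoms that do not occur in $\Pi$, then
$\AS(\Pi\cup N)=\{\,T\cup N\mid T\in\AS(\Pi)\,\}$.
\item[\rm(iv)] If $\Pi$ is consistent, then so are all its answer sets.
\end{enumerate}
\end{prop}
\begin{proof}
(i) If $L\in S$ had no such rule, $S\setminus\{L\}$ would still satisfy
$\Pi^S$.

(ii) If the body of $C$ is true in $S$, then $S$ does not satisfy $\{C\}^S$.
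Otherwise every subset of $S$ does. Apply \eqref{eq:test}.

(iii) Members of $\AS(\Pi\cup N)$ include $N$, and members of $\AS(\Pi)$
mention no atom of $N$ by~(i). So let $T$ be consistent and mention no atom of
$N$. The subsets of $T\cup N$ that satisfy $(\Pi\cup N)^{T\cup N}=\Pi^T\cup N$
are the sets $X\cup N$ such that $X\subseteq T$ satisfies $\Pi^T$. Apply
\eqref{eq:test}.

(iv) Any $S\in\AS(\Pi)$ satisfies $\Pi^{\Lit}\subseteq\Pi^S$, so $\Lit$ is not
minimal.
\end{proof}

\subsection{Abductive programs}

The notions in this subsection are those of \citet{SI03}. An \emph{abductive
program} $\pf{P,\A}$ consists of two programs, and the members of $\A$ are its
\emph{abducibles}. For a pair $\delta=(E,F)$ of subsets of $\A$, put
\[ P_\delta=(P\setminus F)\cup E. \]
We call $\delta$ a \emph{change} if $E\subseteq\A\setminus P$ and
$F\subseteq\A\cap P$. Pairs are ordered by componentwise inclusion.

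\begin{definition}[explanations and anti-explanations]
Let $G$ be a ground literal. A change $\delta$ with $P_\delta$ consistent is a
\emph{credulous} (resp.\ \emph{skeptical}) \emph{explanation} of $G$ if some
(resp.\ every) answer set of $P_\delta$ contains $G$. It is a \emph{credulous}
(resp.\ \emph{skeptical}) \emph{anti-explanation} of $G$ if some (resp.\ every)
answer set of $P_\delta$ omits $G$. An (anti-)explanation is \emph{minimal} if
no smaller change is of the same kind.
\end{definition}

For fixed $G$, write $\In(\delta)$ if some member of $\AS(P_\delta)$ contains
$G$, and $\Out(\delta)$ if some member omits $G$. By
Proposition~\ref{basic}(iv), a change $\delta$ is a
\begin{equation}\label{eq:kinds}
\begin{array}{lll}
\text{credulous explanation}&\text{iff}&\In(\delta),\\
\text{credulous anti-explanation}&\text{iff}&\Out(\delta),\\
\text{skeptical explanation}&\text{iff}&\In(\delta)\text{ and not }\Out(\delta),\\
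\text{skeptical anti-explanation}&\text{iff}&\Out(\delta)\text{ and not }\In(\delta).
\end{array}
\end{equation}

We call $\pf{P,\A}$ \emph{plain} if $\A$ is a set of facts, none of which
occurs in the head of a rule of $P\setminus\A$. This is the standing assumption
under which Sakama and Inoue state their theorem (see Section~2.2 of their
paper). Section~\ref{sec:4.1} reduces every abductive program to a plain one.

Below, \emph{new} atoms are pairwise distinct and occur in none of the given
programs and observations.

\section{Extended abduction through one identity}\label{sec:3}

Throughout this section, $\pf{P,\A}$ is plain and $P_0=P\setminus\A$.

\subsection{Answer sets of update programs}

\begin{definition}[update programs; \citealp{SI03}]
For each $a\in\A$ take new atoms $\overline a$, $+a$ and $-a$. The set $\UR$ of
\emph{update rules} consists of
\[
\begin{array}{ll}
a\leftarrow\naf\overline a,\qquad \overline a\leftarrow\naf a
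 &\quad(a\in\A),\\
{+a}\leftarrow a&\quad(a\in\A\setminus P),\\
{-a}\leftarrow\naf a&\quad(a\in\A\cap P).
\end{array}
\]
The \emph{update program} is $\UP=P_0\cup\UR$. Let $\UA$ be the set of all
atoms $+a$ and $-a$. A member $S$ of a family of sets is \emph{U-minimal} in
the family if no member $S'$ has $S'\cap\UA\subsetneq S\cap\UA$. A
\emph{U-minimal answer set} of a program is one that is U-minimal among the
answer sets of that program.
\end{definition}

For $\delta=(E,F)$, put $E^+=\{\,{+a}\mid a\in E\,\}$ and
$F^-=\{\,{-a}\mid a\in F\,\}$. We say that $S$ \emph{records} $\delta$ if
$S\cap\UA=E^+\cup F^-$. For a change $\delta$, put also
\[
H_\delta=\A\cap P_\delta,\qquad
N_\delta=E^+\cup F^-\cup\{\,\overline a\mid a\in\A\setminus H_\delta\,\}.
\]
Then $P_\delta=P_0\cup H_\delta$. Each $H\subseteq\A$ equals $H_\delta$ for
exactly one change, namely
$\delta=(H\setminus P,\,(\A\cap P)\setminus H)$.

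\begin{lem}[update rules act as facts]\label{key}
With $\delta$ ranging over all changes,
\[
\AS(\UP)\;=\;\bigcup_\delta\AS(P_\delta\cup N_\delta)
\;=\;\bigcup_\delta\,\{\,T\cup N_\delta\mid T\in\AS(P_\delta)\,\}.
\]
\end{lem}
\begin{proof}
The second equality is Proposition~\ref{basic}(iii). For the first, put
$K_\delta=H_\delta\cup N_\delta$, so that we are comparing $P_0\cup\UR$ with
the programs $P_0\cup K_\delta$. Let
$W=\A\cup\{\,\overline a\mid a\in\A\,\}\cup\UA$, and say that $S$ \emph{fits}
$\delta$ if $S\cap W=K_\delta$.

No head in $P_0$ meets $W$. By Proposition~\ref{basic}(i), therefore, each
member of $\AS(P_0\cup K_\delta)$ fits $\delta$. For the same reason, an atom
$\overline a$, $+a$ or $-a$ belongs to a set $S\in\AS(\UP)$ exactly when it
heads an update rule whose body is true in $S$. This says that $S$ fits the
change with $H_\delta=S\cap\A$.

It thus suffices to consider a consistent $S$ that fits a change
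$\delta=(E,F)$. The reduct $\UR^S$ consists of the facts
$K_\delta\setminus E^+$ and the rules ${+a}\leftarrow a$ for
$a\in\A\setminus P$. The body $a$ of such a rule is one of those facts if
$a\in E$, and lies outside $S$ otherwise. So a subset of $S$ satisfies $\UR^S$
iff it includes $K_\delta$. By \eqref{eq:test}, $S\in\AS(P_0\cup\UR)$ iff
$S\in\AS(P_0\cup K_\delta)$.
\end{proof}

\subsection{Reading off the (anti-)explanations}

Rows (a) and (c) of the next theorem are Theorems~3.3 and~3.4 of \citet{SI03}.
Rows (b) and (d) are their Theorem~3.6.

\begin{theorem}[extended abduction through UP]\label{main}
Let $\UP$ be the update program of a plain abductive program $\pf{P,\A}$, let
$G$ be a ground literal, and let $G'$ be a new atom. Fix a row of the following
table.
\begin{center}\upshape\small
\begin{tabular}{@{}llll@{}}\hline
 & kind & goal program & test program for $\delta$\\ \hline
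(a) & credulous explanation & $\UP\cup\{\leftarrow\naf G\}$ & none\\
(b) & credulous anti-explanation & $\UP\cup\{\leftarrow G\}$ & none\\
(c) & skeptical explanation & $\UP\cup\{\leftarrow\naf G\}$
 & $P_\delta\cup\{\leftarrow G\}$\\
(d) & skeptical anti-explanation
 & $\UP\cup\{G'\leftarrow\naf G,\ \leftarrow\naf G'\}$
 & $P_\delta\cup\{G'\leftarrow\naf G,\ \leftarrow G'\}$\\ \hline
\end{tabular}
\end{center}
For a pair $\delta=(E,F)$ of subsets of $\A$, call $S$ a \emph{witness} for
$\delta$ if $S$ is a consistent answer set of the goal program, $S$ records
$\delta$, and the test program for $\delta$, if there is one, is inconsistent.
Then:
\begin{enumerate}
\item $\delta$ is an (anti-)explanation of $G$ of the given kind iff it has a
witness.
\item $\delta$ is a minimal one iff it has a witness that is U-minimal among
the witnesses for all pairs. In rows {\rm(a)} and {\rm(b)}, this means that a
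consistent U-minimal answer set of the goal program records $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. The rule $G'\leftarrow\naf G$ contributes nothing to the reduct by $S$ if
$G\in S$, and contributes the fact $G'$ otherwise. By
Proposition~\ref{basic}(iii), its only effect on $\AS(\UP)$ or $\AS(P_\delta)$
is to add $G'$ to the members that omit $G$. Apart from this atom,
Proposition~\ref{basic}(ii) shows that the goal program selects the members of
$\AS(\UP)$ that contain $G$ in rows (a) and~(c), and those that omit $G$ in
rows (b) and~(d). The test program makes the opposite selection from
$\AS(P_\delta)$.

By Lemma~\ref{key}, members of $\AS(\UP)$ record only changes, so we may assume
that $\delta$ is a change. The members recording $\delta$ are the sets
$T\cup N_\delta$ with $T\in\AS(P_\delta)$, and such a set contains $G$ iff $T$
does. Hence, in the four rows respectively, $\delta$ has a witness iff
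\[
\In(\delta);\qquad \Out(\delta);\qquad
\In(\delta)\text{ and not }\Out(\delta);\qquad
\Out(\delta)\text{ and not }\In(\delta).
\]
These are the conditions \eqref{eq:kinds}.

2. By part~1, $(E,F)\mapsto E^+\cup F^-$ maps the (anti-)explanations of the
given kind onto the sets $S\cap\UA$ with $S$ a witness. The map preserves and
reflects inclusion, so minimal elements correspond. In rows (a) and (b), the
witnesses are all the consistent answer sets of the goal program. If there is
one, the program has no other answer sets, by Proposition~\ref{basic}(iv).
\end{proof}

\begin{example}
For the lamp program of Section~\ref{sec:1} with
$\A=\{\at{on},\at{old}\}$, there are four changes:
\[
\begin{array}{lll}\hline
\delta & \text{members of }\AS(P_\delta) & N_\delta\\ \hline
(\emptyset,\emptyset) & \{\at{old}\} & \{\overline{\at{on}}\}\\
(\emptyset,\{\at{old}\}) & \emptyset
 & \{-\at{old},\overline{\at{on}},\overline{\at{old}}\}\\
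(\{\at{on}\},\emptyset)
 & \{\at{on},\at{old},\at{light}\},\ \{\at{on},\at{old},\at{blown}\}
 & \{+\at{on}\}\\
(\{\at{on}\},\{\at{old}\}) & \{\at{on},\at{light}\}
 & \{+\at{on},-\at{old},\overline{\at{old}}\}\\ \hline
\end{array}
\]
Joining the last two columns gives the five answer sets of $\UP$. The third
change is the minimal credulous explanation of $\at{light}$. It fails the test
of row~(c), and the fourth change is the only skeptical explanation.
\end{example}

As the example suggests, the test programs and the atom $G'$ are dispensable
once $\AS(\UP)$ is known. By Lemma~\ref{key} and \eqref{eq:kinds}, $\delta$ is
a skeptical explanation (resp.\ anti-explanation) of $G$ iff some member of
$\AS(\UP)$ records $\delta$ and all such members contain (resp.\ omit) $G$.

\section{Knowledge base updates}\label{sec:4}

The proof of the main theorem is complete. In this section we derive from it
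the update theorems of \citet{SI03}, in which abducibles may be arbitrary
rules.

\subsection{Abducible rules}\label{sec:4.1}

We use the normal form of Sakama and Inoue, which names rules in the manner of
\citet{Poo88}. Given any $\pf{P,\A}$, choose $\R\subseteq\A$ so that each
member of $\A\setminus\R$ is a fact occurring in the head of no other rule of
$P\cup\A$. The choice $\R=\A$ is always possible. Let $n(R)$ be a new atom for
$R\in\R$, and let $n(L)=L$ for $L\in\A\setminus\R$. The \emph{normal form} is
$\pf{P^{\rm n},n(\A)}$, where
\[
P^{\rm n}=(P\setminus\R)\cup n(\R\cap P)\cup
\{\,\Sigma\leftarrow\Gamma,n(R)\mid R=(\Sigma\leftarrow\Gamma)\in\R\,\}.
\]
It is plain, and $\delta=(E,F)\mapsto n(\delta)=(n(E),n(F))$ is an order
isomorphism between the changes of the two abductive programs.

\begin{prop}[naming]\label{naming}
Let $\delta$ be a change of $\pf{P,\A}$ and $M=n(\R\cap P_\delta)$. Then
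\[ \AS\bigl((P^{\rm n})_{n(\delta)}\bigr)
=\{\,T\cup M\mid T\in\AS(P_\delta)\,\}. \]
Hence $n$ preserves and reflects $\In$, $\Out$, and each kind of (minimal)
(anti-)explanation.
\end{prop}
\begin{proof}
Compare $(P^{\rm n})_{n(\delta)}$ with $P_\delta\cup M$. By
Proposition~\ref{basic}(i), a consistent answer set $S$ of either has
$S\cap n(\R)=M$. A subset $X$ of such an $S$ that satisfies either reduct
includes $M$. For $R\in\R$, the extra body atom $n(R)$ is then in $X$ exactly
when $R\in P_\delta$, so $X$ satisfies the other reduct too. Apply
\eqref{eq:test} and Proposition~\ref{basic}(iii).
\end{proof}

Naming the facts that occur in other heads is the device by which Sakama and
Inoue secure their standing assumption. It must also take account of the heads
of named rules. In their Example~2.3, $P=\{p\leftarrow a,\ p\leftarrow b,\
a\,;b\leftarrow\}$, and the abducibles are $a$, $b$ and $a\,;b\leftarrow$. If
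only the disjunction were named, every answer set of $\UP$ containing $p$ would
contain $+a$ or $+b$, although $(\emptyset,\emptyset)$ explains $p$.

\subsection{View updates}

Let $V$ be a set of rules that are allowed to vary. Consider the consistent
programs $P'$ with $P'\setminus V=P\setminus V$ such that every answer set
contains $G$ (resp.\ some answer set omits $G$). Those whose symmetric
difference with $P$ is minimal are said to \emph{insert} (resp.\
\emph{delete}) $G$.

\begin{cor}[view updates; {\citealp[Theorems~4.2 and~4.3]{SI03}}]
Let $\UP$ be the update program of a normal form of $\pf{P,V}$, and let
$\delta$ be a change of $\pf{P,V}$.
\begin{enumerate}
\item $P_\delta$ inserts $G$ iff $P_\delta\cup\{\leftarrow G\}$ is inconsistent
and $n(\delta)$ is recorded by some $S\in\AS(\UP\cup\{\leftarrow\naf G\})$ that
is U-minimal among the sets meeting these conditions for some change.
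\item $P_\delta$ deletes $G$ iff a consistent U-minimal answer set of
$\UP\cup\{\leftarrow G\}$ records $n(\delta)$.
\end{enumerate}
\end{cor}
\begin{proof}
The programs that agree with $P$ outside $V$ are the programs $P_{(E,F)}$ for
changes $(E,F)$, and the symmetric difference is $E\cup F$. So $P_\delta$
inserts (resp.\ deletes) $G$ iff $\delta$ is a minimal skeptical explanation
(resp.\ minimal credulous anti-explanation). Apply Proposition~\ref{naming} and
rows (c) and (b) of Theorem~\ref{main}. The test may be run on $P_\delta$,
since it only checks that $\Out$ fails.
\end{proof}

\subsection{Theory updates}

A \emph{theory update} of $P$ by $Q$ is a program that is maximal among the
consistent programs $P'$ with $Q\subseteq P'\subseteq P\cup Q$.

\begin{cor}[theory updates; {\citealp[Theorem~5.3]{SI03}}]
Let $\UP$ be the update program of a normal form of
$\pf{P\cup Q,P\setminus Q}$, and let $F\subseteq P\setminus Q$. Then
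$(P\cup Q)\setminus F$ is a theory update of $P$ by $Q$ iff a consistent
U-minimal answer set of $\UP$ records $(\emptyset,n(F))$.
\end{cor}
\begin{proof}
Let $\bot$ be a reserved atom occurring in no head. By
Proposition~\ref{basic}(i), it is in no consistent answer set, so its credulous
anti-explanations are the changes that yield a consistent program. All changes
here have the form $(\emptyset,F)$, and the minimal such anti-explanations give
exactly the theory updates. Apply Proposition~\ref{naming} and row~(b) of
Theorem~\ref{main}, where the constraint $\leftarrow\bot$ removes no consistent
answer set.
\end{proof}

Integrity maintenance is the deletion of $\bot$, and inconsistency removal is
the case $Q=\emptyset$. Both forms of consistency restoration are therefore
covered.

\section{Related work}\label{sec:5}

\subsection{Update programs}

Update programs were introduced for programs without disjunction by
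\citet{SI99}. The only earlier proof of Theorem~\ref{main} in full that we know
is that of \citet{SI03}. \citet{ISW11} apply the theorem to confidentiality and
refer to that proof. \citet{Ino00} gives a different translation, from extended
abduction to abduction that only adds hypotheses.

The original argument passes through five statements, numbered 3.2 to 3.6. Its
two constructions of answer sets are replaced here by the single comparison in
Lemma~\ref{key}. Its three arguments by contradiction about minimality are
replaced by one order isomorphism. Its reduction of anti-explanations to
explanations is not needed, because \eqref{eq:kinds} is symmetric in $\In$ and
$\Out$. The atom $G'$ appears in our proof only because it appears in the
statement of row~(d).

Two small points in the proof of their Theorem~3.3 are settled along the way.
First, the set constructed in the converse of part~1 needs the atoms
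$\overline a$ for $a\in\A\setminus(P\cup E)$ in addition to those listed, and
$N_\delta$ supplies them. Second, the converse of part~2 passes to a U-minimal
answer set below a given one. For infinite programs such a set need not exist.
With abducibles $a_0,a_1,\ldots$ and the rules $g\leftarrow a_i$ and
$\leftarrow a_i,\naf a_{i+1}$ for $i\ge0$, the explanations of $g$ add the sets
$\{a_k,a_{k+1},\ldots\}$, and none is minimal. Our proof never asks for the
existence of minimal elements. Neither point affects the truth of the theorem.

\subsection{Hypotheses as choices}

The stable models of a program extended by a set of hypotheses are the
\emph{generalized stable models} of \citet{KM90}. \citet{SaI91} and
\citet{Ino94} generate such models by pairs of rules like those for $a$ and
$\overline a$; see also \citet[Corollary~4.9]{Bon02}. The same idea underlies
the input atoms of disjunctive modules \citep{JOTW09}, which \citet{BL12}
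characterize by choice rules. Lemma~\ref{key} is the version of this known
correspondence that includes the atoms $+a$ and $-a$, and the observation that
a choice turns into a fact in the reduct is standard. What shortens the present
proof is that all auxiliary atoms are turned into facts at once and kept on
both sides of the identity.

\subsection{Splitting}

Lemma~\ref{key} can also be obtained from the splitting set theorem of
\citet{LT94}, since $W$ is a splitting set of $\UP$ and of each
$P_0\cup K_\delta$. On that route one determines the answer sets of the bottom
part of $\UP$, partially evaluates the top part at each of them, and applies
the theorem again to put the hypotheses back as facts. Determining the bottom
answer sets already takes the computation in the proof of Lemma~\ref{key}, and
the splitting theorem comes in addition. We avoid it because $P_0$ is never
rewritten. Its reduct is the same on both sides, so disjunction, negation and
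recursion in the knowledge base need no treatment.

\section{Conclusion}\label{sec:6}

This paper reproved that update programs compute the credulous and skeptical
(anti-)explanations of plain abductive programs, including the minimal ones.
The proof rests on one observation: within a candidate answer set, the reduct
of the update rules imposes the same condition as a set of facts. It follows
that the consistent answer sets of an update program are those of all the
changed programs, each labelled with its change. The four cases of the main
theorem are read off from this list, and the theorems on view updates and
theory updates follow by naming abducibles. The complexity results of Sakama
and Inoue rest on separate reductions and were not considered here.

\end{document}
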